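# Tracking Receptive Field Plasticity on a Tapped Delay Line at Polylogarithmic Cost per Change

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online estimation of an $M$-dimensional time-varying receptive field from $T$ bins of a logistic point process whose covariates are lags of one stimulus. The stimulus is bounded white noise or a well-conditioned moving average of it. The baseline is constant, and the spiking probabilities stay away from 0 and 1. We construct a recursive filter that gives each tap its own memory and uses $O(M)$ amortized operations per bin. For a deterministic field of bounded Euclidean norm whose taps change $J$ times in total, counting the initial support, its expected cumulative squared error is $O((J+1)\log^{10}(MT))$. The field may be dense, and the change times are arbitrary and unknown. The rate is minimax optimal up to logarithmic factors and extends to an oracle inequality for drifting fields. Independence of the covariate vectors is replaced by a new restricted isometry theorem for time-varying convolutions. We also exhibit a field on which the filter has error $T^{1/2+o(1)}$, while $\ell_1$-regularized exponentially weighted maximum likelihood has error at least of order $T/\log T$ for all forgetting factors and all penalties above the noise level. Finally, we show that a stimulus-dependent baseline cannot be tracked at the same cost per change.

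## I. Introduction

Receptive fields of sensory neurons change with attention and learning, and their parts need not change together. A few coefficients may move within seconds while the others stay fixed for the whole experiment. The observer receives one binary response per time bin. Since the covariates are lags of a single stimulus, each new covariate vector is almost a shifted copy of the last one.

Point process filters for this setting were developed in [2], [3]. Sheikhattar, Fritz, Shamma and Babadi [1] added sparsity by penalizing an exponentially weighted log-likelihood with the $\ell_1$ norm, and derived two recursive approximations to its maximizer. Their theorem allows shifted covariates. However, it concerns the exact maximizer for a field that does not change. It leaves open the question that motivates their work: how accurately can a recursive filter follow a changing field?

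Several lines of work address parts of this question. Klopp and Pensky [4] adapt to a different smoothness in each coefficient, offline and from independent samples. Sparse changes of dense regression vectors are located offline in [5], [6]. Online methods attain fast sparse rates for a static parameter from independent data [7]. They attain optimal dynamic regret, with an additive term of order $M$, when every individual loss is strongly convex [8], whereas the loss of one spike bin has a Hessian of rank one. The streaming analysis in [9] uses a whole block of measurements with the restricted isometry property at each step.

The main obstacle is the delay line. With independent covariate vectors, conditioning on the past shows that every estimation error produces a comparable prediction error. On a delay line, the filter has already seen all but one entry of the next covariate vector, so this argument fails. Isometry theorems for random convolutions [10], [11] replace it for a fixed sparse vector, and those of [11], [12] cover channels that are sparse in delay and Doppler. The error of a tracking filter has neither form. It can be dense, and its coordinates move on different time scales.

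We prove an isometry theorem for such paths, and design a filter whose trajectory always belongs to the class that the theorem covers. The error is then governed by the number of coefficient changes. Up to logarithms, the filter achieves the tradeoff between bias and variance of an oracle that selects the best time partition for every tap. This is ideal spatial adaptation in the sense of Donoho and Johnstone [17], obtained causally for all taps from one observation per bin.

Several ingredients have precedents. Individual step sizes appear in [13], gain resetting after a detected change in [14], and restarts driven by multiscale tests in [15]. We use the telescoping argument of [16] one coordinate at a time; a coordinatewise reduction also appears in [8]. Our covering estimate uses Maurey's method, as in [11], [18].

Section II defines the problem. Section III presents the filter and the theorems, Section IV gives applications, and Section V concludes. The proofs are in Appendices A–D.

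## II. Preliminaries and Problem Definition

Let $T=2^q\ge8$, $M\ge2$ and $\ell:=\log(MT)$. An interval is a set of bins $(s,t]=\{s+1,\dots,t\}\subset(0,T]$. It is *dyadic* if it has the form $(k2^m,(k+1)2^m]$. We write $\nu(t)$ for the largest power of two dividing $t$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix.

Coordinate $0$ is the *baseline*, and coordinates $1,\dots,M-1$ are the *taps*. The covariate vector is $\mathbf x_t=(1,\tilde{\mathbf x}_t)$. In the model of [1], $x_{t,j}=s_{t-j+1}$ for a stimulus $s$, and the spike indicator $n_t$ has conditional mean
$$p_t=\psi(\mathbf x_t'\boldsymbol\omega_t),\qquad \psi(a):=e^a/(1+e^a).\tag{1}$$

A *path* is a sequence $\mathbf v=(\mathbf v_1,\dots,\mathbf v_T)$ in $\mathbb R^M$. We put
$$\|\mathbf v\|^2:=\sum_t\|\mathbf v_t\|^2,\qquad X\mathbf v:=(\mathbf x_t'\mathbf v_t)_{t\le T}.$$
Tap $j$ *changes at time* $t\in\{0,\dots,T-1\}$ if $v_{t+1,j}\ne v_{t,j}$, where $v_{0,j}:=0$. Let $J(\mathbf v)$ be the total number of tap changes, and let $V(\mathbf v)$ be the sum of their squared sizes. A static field with $L$ active taps has $J=L$.

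We make three assumptions.

1) **Stimulus.** We have $\tilde{\mathbf x}_t=C_t\mathbf z$, where the matrices $C_t$ are deterministic and $\mathbf z$ has finitely many independent centered entries in $[-1,1]$. Let $A_j$ be the matrix whose $t$th row is the $j$th row of $C_t$. For some $\sigma\in(0,1]$ and all $t,j$,
$$\|C_t\|\le1,\quad\|A_j\|\le1,\quad|x_{t,j}|\le1,\quad \Sigma_t:=\mathbb E\,\mathbf x_t\mathbf x_t'\succeq\sigma^2I.$$
It follows that $\Sigma_t\preceq I$. For a white stimulus on a delay line, $C_t$ and $A_j$ simply select entries of $\mathbf z$. The assumption also covers finite moving averages whose coefficients have absolute sum at most one and whose spectrum is bounded below.

2) **Noise.** There is a filtration $(\mathcal F_t)$ such that $\mathbf z$ is $\mathcal F_0$-measurable and $n_t$ is $\mathcal F_t$-measurable. With $p_t:=\mathbb E[n_t\mid\mathcal F_{t-1}]$ and $\xi_t:=n_t-p_t$, we have $\mathbb E[e^{a\xi_t}\mid\mathcal F_{t-1}]\le e^{a^2/2}$ for all real $a$. This bound is automatic for binary observations.

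3) **Link.** The filter uses a function $f$ with $0<\kappa\le f'\le1$. For model (1), we take $f=\psi$ on $[-b,b]$ and continue it along its tangents outside, so that $\kappa=\psi'(b)$. Then $p_t=f(\mathbf x_t'\boldsymbol\omega_t)$ whenever $\psi(-b)\le p_t\le\psi(b)$, which is the bounded-rate condition of [1]. The choice $f(a)=a$ gives linear adaptive filtering.

The problem is to *compute estimates $\widehat{\boldsymbol\omega}_t$ recursively from the bins before $t$ so that $\|\widehat{\boldsymbol\omega}-\boldsymbol\omega\|^2$ is small, without knowing which taps change, when they change, or how often.*

## III. Main Results

### A. A Filter with One Memory per Tap

Each coordinate has an estimate $w_j$, a gradient accumulator $G_j$ and a memory $h_j$. The memory grows slowly with time. It is shortened when the innovations correlate significantly with that tap on a dyadic interval. We cap the number of taps that each interval may select, and we update taps with long memories rarely.

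The parameters are a step constant $\alpha\le1/2$, a threshold $\gamma$ and a power of two $\Lambda$. For the gradients $\mathbf g_t$ defined below, write $g_j(P):=\sum_{t\in P}g_{t,j}$.

> **Algorithm 1.** Start with $\mathbf w=\mathbf G=\mathbf 0$, $h_0=1$, and $h_j=\infty$ for every tap. For $t=1,\dots,T$:
>
> 1. Output $\mathbf w_t:=\mathbf w$ and compute $\mathbf g_t:=(n_t-f(\mathbf x_t'\mathbf w_t))\,\mathbf x_t$. Add $\mathbf g_t$ to $\mathbf G$, and add $\alpha^2$ to every $h_j$.
> 2. For each dyadic $I$ ending at $t$ with $|I|\ge\Lambda$, select the $|I|/\Lambda$ taps with the largest $|g_j(I)|$, or all taps if there are fewer. *Flag* the pair $(j,I)$ if $j$ is selected and $|g_j(I)|>\gamma\sqrt{|I|}$.
> 3. Let $h_j^+$ be the minimum of $h_j$ and the lengths of the intervals just flagged for $j$.
> 4. *Update* every coordinate with $h_j^+\le\nu(t)$: add $\alpha G_j/h_j$ to $w_j$, where $1/\infty=0$, and set $G_j=0$.
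> 5. Set $h_j=h_j^+$ for all $j$.

There are fewer than $2T$ dyadic intervals. Each dyadic sum is obtained from its two halves, and selection takes linear time. The filter therefore uses $O(MT)$ operations in total and stores $O(M\log T)$ numbers.

### B. Restricted Isometry for Time-Varying Fields

Call a path *$(\Lambda,H)$-admissible* if

- on every dyadic interval $I$, at most $|I|/\Lambda$ taps are nonconstant;
- at most $T/\Lambda$ taps are not identically zero;
- its baseline is piecewise constant with at most $H$ pieces.

**Theorem 1.** *Suppose that assumption 1 holds, and fix $d\ge1$ and $\Lambda\ge\ell^4$. With probability at least $1-(MT)^{-d}$, for all $H$ and all $(\Lambda,H)$-admissible paths $\mathbf v$,*
$$\Big|\,\|X\mathbf v\|^2-\sum_t\mathbf v_t'\Sigma_t\mathbf v_t\Big|\le C_d\,\frac{\ell^3+\ell\sqrt H}{\sqrt\Lambda}\,\|\mathbf v\|^2,$$
*where $C_d$ depends only on $d$.*

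*Proof.* See Appendix A.

The theorem allows all time scales to be present at once, with a different set of moving taps on each interval. When $T\ge M\Lambda$, every tap may be nonzero in every bin.

### C. Tracking Analysis

Fix $d\ge1$ and set
$$\alpha=c_0\kappa\sigma^2,\qquad\lambda^2=2(d+3)\ell,\qquad N=\lceil3\ell/\alpha^2\rceil,\qquad\gamma^2=\lambda^2N/\alpha^2.$$
Let $\Lambda$ and $W$ be the smallest powers of two satisfying
$$\Lambda\ge C_1\sigma^{-4}N(\ell^6+\ell^2N),\qquad W\ge N\Lambda\ell^2/\alpha^2.\tag{2}$$
Here $c_0$ is a small absolute constant and $C_1$ is a large constant depending on $d$. Thus $W=O(\ell^{10})$. None of these parameters depends on how the field moves.

Call a path *slow* if its baseline is constant, its taps change only at multiples of $W$, and at most one tap changes at each such time.

**Theorem 2.** *Suppose that assumptions 1–3 hold and $T\ge W$. With probability at least $1-(MT)^{-d}$, simultaneously for all slow paths $\mathbf u$,*
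$$\|\mathbf w-\mathbf u\|^2+\sum_t\big(p_t-f(\mathbf x_t'\mathbf w_t)\big)^2\le C\Big[\sum_t\big(p_t-f(\mathbf x_t'\mathbf u_t)\big)^2+\ell^4(J(\mathbf u)+1)+\ell^{10}V(\mathbf u)+\mu^2\Big],$$
*where $\mu$ is the baseline of $\mathbf u$. For fixed $d$, the constant $C$ is bounded by a polynomial in $1/\kappa$ and $1/\sigma$.*

*Proof.* See Appendix B.

For deterministic fields, the restriction on change times can be removed.

**Theorem 3.** *Suppose that assumptions 1–3 hold, and take $d=1$. Let $\boldsymbol\omega$ be a deterministic path with $\|\boldsymbol\omega_t\|\le R$. Suppose that $p_t=f(\mathbf x_t'\boldsymbol\omega_t)$ for all $t$, outside an event of probability $\varpi$. Let $\widehat{\boldsymbol\omega}_t$ be the projection of $\mathbf w_t$ onto the ball of radius $R$. Then*
$$\mathbb E\|\widehat{\boldsymbol\omega}-\boldsymbol\omega\|^2\le C\inf_{\mathbf u}\Big\{\|\mathbf u-\boldsymbol\omega\|^2+(1+R^2)\,\ell^{10}\,(J(\mathbf u)+1)\Big\}+4R^2T\varpi.\tag{3}$$
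*The infimum is over all paths with constant baseline and $\|\mathbf u_t\|\le2R$. The constant $C$ is bounded by a polynomial in $1/\kappa$ and $1/\sigma$.*

*Proof.* See Appendix C.

**Remarks.** First, $\varpi=0$ in the linear model, and also in model (1) under the bounded-rate condition. If the baseline is constant, the choice $\mathbf u=\boldsymbol\omega$ then gives the rate stated in the abstract.

Second, the bounded-rate condition can be dropped at a subpolynomial cost. Take $b=R(1+2\sqrt{\log T})$ in assumption 3. Hoeffding's inequality gives $\varpi\le2/T$, and $\kappa\ge e^{-b}/4$. For fixed $R$ and $\sigma$, inequality (3) then holds with $C=T^{o(1)}$.

Third, Theorem 2 assumes no model for $p_t$, and $\mathbf u$ may be chosen after seeing the data. It therefore covers slow fields whose changes are driven by the stimulus or by earlier spikes, as in activity-dependent plasticity.

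### D. Lower Bounds

For comparison, the estimator of [1] with windows of one bin is
$$\check{\boldsymbol\omega}_t\in\arg\max_{\mathbf a}\Big\{\sum_{s\le t}\beta_t^{\,t-s}\big[n_s\mathbf x_s'\mathbf a-\log(1+e^{\mathbf x_s'\mathbf a})\big]-\gamma_t\|\mathbf a\|_1\Big\}.\tag{4}$$
Its effective memory is $N_t:=\sum_{s\le t}\beta_t^{t-s}$. The guarantee in [1] requires $\gamma_t^2$ to be at least of order $N_t\log M$. Below we require only $\gamma_t^2\ge N_t$.

**Theorem 4.** *Consider model (1) on a delay line driven by independent uniform signs. There is an absolute constant $c>0$ for which the following hold.*

*(a) Let $M\ge17$ and $2\le J\le T/\log M$. Every estimator, even a noncausal one, has expected cumulative squared error at least $cJ\log M$ on some deterministic path with $J(\boldsymbol\omega)\le J$. The path has zero baseline, $\|\boldsymbol\omega_t\|\le1$, and at most one active tap per bin.*

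*(b) For arbitrarily large $T$ and $M=\sqrt T+2$, there is a deterministic path with zero baseline, $\|\boldsymbol\omega_t\|^2=2$ and $J(\boldsymbol\omega)=O(\sqrt T)$ on which*
$$\mathbb E\|\check{\boldsymbol\omega}-\boldsymbol\omega\|^2\ge cT/\log T.$$
*This holds for all choices of $\beta_t\in(0,1]$ and $\gamma_t\ge\sqrt{N_t}$, even choices that depend on the data and the true path.*

*(c) For arbitrarily large $T$, with $J=T^{3/4}$ and $M=J+1$, there are two paths in the unit ball such that every estimator has expected cumulative squared error at least $cJ^{4/3}/\log J$ on one of them. The first is a static field with $J$ taps. The second has zero taps and a stimulus-dependent baseline that changes only at multiples of $T^{1/4}$, and hence at most $J$ times. For both, $\max_t|\mathbf x_t'\boldsymbol\omega_t|\le1$ with probability at least $1-2T^{-3}$.*

*Proof.* See Appendix D.

Part (a) shows that (3) is optimal up to logarithmic factors. On the path in part (b), our filter has error $T^{1/2+o(1)}$ by the second remark above.

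Part (c) shows that no filter can satisfy Theorem 2 if baseline changes are admitted at the same price as tap changes. Such a filter would have error $O(J\ell^{10})$ on both paths, by the argument of Appendix C for the first and directly for the second. The obstruction comes from the delay line: a smooth field produces a slowly varying output, which a moving baseline can imitate.

## IV. Applications

### A. Taps Drifting at Different Rates

**Corollary 1.** *In Theorem 3, suppose that $\varpi=0$ and the baseline is constant. Let $L$ be the number of active taps in the first bin. Put $\mathrm{TV}_j:=\sum_{t\ge2}|\omega_{t,j}-\omega_{t-1,j}|$ and $K:=(1+R^2)\ell^{10}$. Then*
$$\frac1T\,\mathbb E\|\widehat{\boldsymbol\omega}-\boldsymbol\omega\|^2\le C\bigg[\frac{K(L+1)}T+\sum_{j\ge1}\Big(\frac{K\,\mathrm{TV}_j}{T}\Big)^{2/3}\bigg].$$

*Proof.* Let $\epsilon_j=(K\,\mathrm{TV}_j/T)^{1/3}$. Hold the initial value of tap $j$ until the tap is more than $\epsilon_j$ away from it, then hold the current value, and repeat. Define $u_{t,j}$ to be the held value if its modulus is at least $2\epsilon_j$, and zero otherwise. Then $|u_{t,j}|\le2|\omega_{t,j}|$ and $|u_{t,j}-\omega_{t,j}|\le3\epsilon_j$. After time $0$, the tap changes at most $\mathrm{TV}_j/\epsilon_j$ times, and never if $\mathrm{TV}_j=0$. Give $\mathbf u$ the true baseline and apply (3). ∎

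Up to logarithms, each tap contributes the usual rate for a scalar signal of bounded variation observed directly in noise. A fast tap does not impose its rate on the other taps.

### B. Temporal Resolution of Spectrotemporal Receptive Fields

Assumption 1 covers a spectrogram with independent white or moving-average frequency bands, with one tap for each band and lag. Consider a deterministic bounded field with constant baseline and bounded rates. By Theorem 3, the expected number of bins in which $\|\widehat{\boldsymbol\omega}_t-\boldsymbol\omega_t\|>\epsilon$ is at most
$$C(1+R^2)\,\ell^{10}\,(J(\boldsymbol\omega)+1)/\epsilon^2.$$
The initial field is paid for once. Each later plasticity event affecting $k$ coefficients adds $O(k\ell^{10}/\epsilon^2)$ bins to this bound, however complex the rest of the field is. This controls the total time spent off target, rather than the delay after each individual event.

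## V. Concluding Remarks

For the stimuli considered here, with bounded rates and a constant baseline, the cost of tracking a bounded receptive field is its number of coefficient changes, up to logarithmic factors. A filter of linear complexity attains this cost despite the shift structure. The estimator (4), with a common forgetting factor, can miss it by a polynomial factor.

The power of the logarithm remains open, and the constants in (2) are chosen for the proof rather than for practical tuning. We have not treated spike-history covariates or confidence intervals. The proof of Theorem 2 uses the stimulus only through $|x_{t,j}|\le1$ and the isometry (9). It therefore applies to any other stimulus family for which these two properties can be verified.

## Appendix A: Proof of Theorem 1

Write $\|Y\|_{L^\ell}=(\mathbb E|Y|^\ell)^{1/\ell}$. Taking a maximum over $(MT)^{O(1)}$ variables increases a bound on this norm by only a constant factor.

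We use symmetrization, contraction and Gaussian concentration [20]. We also use the matrix series bound of [19]. If $B_1,\dots,B_n$ have norm at most one and both dimensions at most $MT$, and the $\zeta_i$ are independent standard Gaussians or uniform signs, then
$$\mathbb P\Big(\Big\|\sum_i\zeta_iB_i\Big\|\ge u\Big)\le2MT\,e^{-u^2/(2n)}.\tag{5}$$

**Step 1: Separation of scales.** First suppose that the baseline is zero. Let $\Pi_m$ average a path over the dyadic intervals of length $2^m$. Put $\mathbf v^{(m)}=(\Pi_m-\Pi_{m+1})\mathbf v$ for $m<q$, and $\mathbf v^{(q)}=\Pi_q\mathbf v$. These paths are orthogonal and sum to $\mathbf v$.

By admissibility, on each dyadic interval of length $2^m$ the path $\mathbf v^{(m)}$ is constant and has at most $k_m:=\lfloor2^{m+1}/\Lambda\rfloor$ nonzero taps. Let $\mathcal V_m$ be the set of zero-baseline paths with these two properties and norm at most one. Scales with $k_m=0$ can be ignored.

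Let $A(\mathbf v)$ have rows $\mathbf v_t'C_t$, with the baseline coordinate omitted, so that $X\mathbf v=A(\mathbf v)\mathbf z$. Define
$$\mathcal Q(\mathbf v,\bar{\mathbf v}):=\langle X\mathbf v,X\bar{\mathbf v}\rangle-\mathbb E\langle X\mathbf v,X\bar{\mathbf v}\rangle.$$
We will prove that, for $m\le\bar m$,
$$\Big\|\sup_{\mathcal V_m\times\mathcal V_{\bar m}}|\mathcal Q|\Big\|_{L^\ell}\le C\ell^2/\sqrt\Lambda.\tag{6}$$

**Step 2: Decoupling.** Let $\mathbf r,\bar{\mathbf r}$ be independent vectors of uniform signs. For a bounded family of matrices $B$, put $F=\|\sup_B|\mathbf r'B\bar{\mathbf r}|\|_{L^\ell}$. The diagonal part of $\mathbf r'B\bar{\mathbf r}$ is its conditional expectation given all the products $r_i\bar r_i$. Hence the suprema of its diagonal and off-diagonal parts have norms at most $F$ and $2F$.

Apply symmetrization and contraction to the diagonal part of $\mathbf z'B\mathbf z-\mathbb E\mathbf z'B\mathbf z$. For the off-diagonal part, first replace one copy of $\mathbf z$ by an independent copy, at the cost of a factor 4 (the decoupling inequality; see [11]). Then symmetrize and contract in both copies. This gives
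$$\Big\|\sup_B|\mathbf z'B\mathbf z-\mathbb E\mathbf z'B\mathbf z|\Big\|_{L^\ell}\le CF.$$
By Jensen's inequality, the signs can be replaced by independent standard Gaussian vectors $\boldsymbol\zeta,\bar{\boldsymbol\zeta}$ at the cost of a factor $\pi/2$. It thus suffices to bound
$$Z_{m,\bar m}:=\sup_{\mathcal V_m\times\mathcal V_{\bar m}}|\langle A(\mathbf v)\boldsymbol\zeta,A(\bar{\mathbf v})\bar{\boldsymbol\zeta}\rangle|.$$
The rows of all the $C_t$ span at most $MT$ dimensions. By rotation invariance, we may assume that the Gaussian vectors have at most that dimension.

**Step 3: A fixed coarse vector.** Put $n=2^m$ and $\bar n=2^{\bar m}$, and define
$$K_m:=\sup_{\mathbf v\in\mathcal V_m}\|A(\mathbf v)\boldsymbol\zeta\|,\qquad\Gamma:=\max_{j,\ I\text{ dyadic}}|I|^{-1/2}\Big\|\sum_{t\in I}(A_j\boldsymbol\zeta)_tC_t\Big\|.$$
The covariance of $A_j\boldsymbol\zeta$ is at most the identity, so adding an independent Gaussian vector makes it standard. Jensen's inequality and (5) then give $\|\Gamma\|_{L^\ell}\le C\sqrt\ell$.

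Condition on $\boldsymbol\zeta$. For a dyadic interval $\bar I$ of length $\bar n$, define a seminorm on $\mathbb R^T$ by
$$|\mathbf y|_{\bar I}:=\sup\{|\langle A(\mathbf v)\boldsymbol\zeta,\mathbf y\rangle|:\ \mathbf v\in\mathcal V_m\text{ vanishes outside }\bar I\}.$$
It is at most $K_m\|\mathbf y\|$. Let $\mathcal D$ be the set of $k$-sparse vectors in the unit ball of $\mathbb R^{M-1}$, where $k=k_{\bar m}$, and put $A_{\mathbf a}=\sum_ja_jA_j$. Cauchy–Schwarz over the intervals $\bar I$ gives
$$Z_{m,\bar m}\le\bar n^{-1/2}\max_{\bar I}\sup_{\mathbf a\in\mathcal D}|A_{\mathbf a}\bar{\boldsymbol\zeta}|_{\bar I}.$$
Cauchy–Schwarz over the dyadic intervals $I\subset\bar I$ of length $n$ gives
$$|\mathbf y|_{\bar I}^2\le\frac{k_m}{n}\sum_{I}\max_j\Big(\sum_{t\in I}(A_j\boldsymbol\zeta)_ty_t\Big)^2.$$
For $\mathbf y=A_{\mathbf a}\bar{\boldsymbol\zeta}$, the inner sum equals $\mathbf a'\big(\sum_{t\in I}(A_j\boldsymbol\zeta)_tC_t\big)\bar{\boldsymbol\zeta}$. This is a centered Gaussian with variance at most $n\Gamma^2\|\mathbf a\|^2$. Therefore, for every vector $\mathbf a$,
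$$\mathbb E_{\bar{\boldsymbol\zeta}}|A_{\mathbf a}\bar{\boldsymbol\zeta}|_{\bar I}\le C\Gamma\|\mathbf a\|\sqrt{\ell\bar n/\Lambda}.\tag{7}$$

**Step 4: Chaining over coarse vectors.** For $\mathbf a\in\mathcal D$ we have $\|\mathbf a\|_1\le\sqrt k$. Hence $A_{\mathbf a}$ is the mean of a random matrix with values in $\{0,\pm\sqrt kA_j\}$. By symmetrization and (5), some average of $s$ such values lies within $C\sqrt{k\ell/s}$ of $A_{\mathbf a}$. There are at most $(2M)^s$ such averages. Thus, for $\epsilon\le\sqrt k$, the set $\mathcal D$ contains an $\epsilon$-net for the distance $\|A_{\mathbf a}-A_{\bar{\mathbf a}}\|$ whose log-cardinality is at most $Ck\ell^2/\epsilon^2$.

Use the radii $\epsilon_i=2^{-i}\sqrt k$, starting from the net $\{\mathbf 0\}$ and stopping once $\epsilon_i\le(MT)^{-1/2}$. There are $O(\ell)$ levels. A link $\mathbf a$ between successive approximations at level $i$ satisfies $\|\mathbf a\|\le2$ and $\|A_{\mathbf a}\|\le3\epsilon_i$. The map $\bar{\boldsymbol\zeta}\mapsto|A_{\mathbf a}\bar{\boldsymbol\zeta}|_{\bar I}$ is therefore $3K_m\epsilon_i$-Lipschitz.

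By (7) and Gaussian concentration, the maximum over the links at one level has conditional $L^\ell$ norm at most
$$C\Gamma\sqrt{\ell\bar n/\Lambda}+CK_m\ell\sqrt k.$$
The remainder after the last level is at most $K_m(MT)^{-1/2}\|\bar{\boldsymbol\zeta}\|$, whose conditional norm is at most $CK_m$. Sum over the levels, use $k\le2\bar n/\Lambda$, and integrate over $\boldsymbol\zeta$. The result is
$$\|Z_{m,\bar m}\|_{L^\ell}\le C\ell^2\Lambda^{-1/2}\big(1+\|K_m\|_{L^\ell}\big).\tag{8}$$

To bound $K_m$, note that $\mathbb E\|A(\mathbf v)\boldsymbol\zeta\|^2\le1$ on $\mathcal V_m$. Moreover,
$$\|A\boldsymbol\zeta\|^2-\|A\bar{\boldsymbol\zeta}\|^2=\langle A(\boldsymbol\zeta+\bar{\boldsymbol\zeta}),A(\boldsymbol\zeta-\bar{\boldsymbol\zeta})\rangle,$$
and $(\boldsymbol\zeta\pm\bar{\boldsymbol\zeta})/\sqrt2$ are independent standard Gaussian vectors. Jensen's inequality gives
$$\|K_m\|_{L^\ell}^2\le\|K_m^2\|_{L^\ell}\le1+2\|Z_{m,m}\|_{L^\ell}.$$
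Together with (8) and $\Lambda\ge\ell^4$, this implies $\|K_m\|_{L^\ell}\le C$. This proves (6).

By Markov's inequality, with probability at least $1-(MT)^{-d-1}$ all the suprema in (6) are at most $C_d\ell^2/\sqrt\Lambda$. Since $(\sum_m\|\mathbf v^{(m)}\|)^2\le(q+1)\|\mathbf v\|^2$, the theorem follows for zero baseline.

**Step 5: The baseline.** Let the path have baseline $\boldsymbol\mu=(\mu_t)$ and tap part $\mathbf v$. The only additional deviation is $2\langle\boldsymbol\mu,X\mathbf v\rangle$. By Hoeffding's inequality, with probability at least $1-(MT)^{-d-1}$ we have $|\sum_{t\in P}x_{t,j}|\le C_d\sqrt{\ell|P|}$ for all taps $j$ and intervals $P$.

Let $\mathbf a_I$ be the value of $\mathbf v^{(m)}$ on a dyadic interval $I$ of length $2^m$. Then
$$\Big|\sum_{t\in P}\mathbf x_t'\mathbf v_t^{(m)}\Big|\le C_d\sum_I\sqrt{k_m}\,\|\mathbf a_I\|\sqrt{\ell|P\cap I|}\le C_d\sqrt{2\ell|P|/\Lambda}\,\|\mathbf v^{(m)}\|.$$
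Summing over $m$ and over the at most $H$ pieces of the baseline gives
$$|\langle\boldsymbol\mu,X\mathbf v\rangle|\le C_d\,\ell\sqrt{H/\Lambda}\,\|\boldsymbol\mu\|\,\|\mathbf v\|.$$
This completes the proof. ∎

## Appendix B: Proof of Theorem 2

Apply Theorem 1 with exponent $d+1$ and the choice (2), and use assumption 2 with a union bound. With probability at least $1-(MT)^{-d}$,
$$\tfrac12\sigma^2\|\mathbf a\|^2\le\|X\mathbf a\|^2\le2\|\mathbf a\|^2\quad\text{for all }(\Lambda/N,N)\text{-admissible paths }\mathbf a,\tag{9}$$
$$\Big|\sum_{t\in P}x_{t,j}\xi_t\Big|\le\lambda\sqrt{|P|}\quad\text{for all coordinates }j\text{ and intervals }P.\tag{10}$$
The rest of the proof is deterministic. In this appendix, $C_0$ denotes absolute constants, while $C$ may depend on $d,\kappa,\sigma$ as in the theorem.

Put $\rho=\alpha^2\le1/4$ and $e_t=p_t-f(\mathbf x_t'\mathbf w_t)$, so that $\mathbf g_t=(\xi_t+e_t)\mathbf x_t$. Let $\mathbf e_P$ denote the restriction of $\mathbf e$ to $P$.

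### A. The update schedule

Let $h_j(t)$ and $h_j^+(t)$ be the values in step 3 of the algorithm at time $t$. A *reset* occurs when $h_j^+(t)<h_j(t)$. Its *reset interval* is the shortest interval flagged for $j$ at that time. Let $U$ be the total number of resets.

Every flag causes an update, because $|I|\le\nu(t)$ for a dyadic interval ending at $t$. Taps are updated only at multiples of $\Lambda$, because their memories are at least $\Lambda$.

**Lemma 1.**

*(i) If coordinate $j$ has no update strictly between $s$ and $t$, then $t-s\le2h_j(t)$.*

*(ii) For each $t_0$, at most $N-1$ times $t\in(t_0,T]$ satisfy $\nu(t)\ge\rho(t-t_0)$. There are at most $N(U+1)$ updates in all, and at most $N-1$ updates of the baseline.*

*(iii) The reset intervals of any one tap are disjoint.*

*Proof.* (i) Assume that $h_j(t)$ is finite, and let $2^m$ be the least power of two that is at least $h_j(t)$. There are no flags for $j$ strictly between $s$ and $t$, so its memory there is at most $h_j(t)$. A multiple of $2^m$ strictly between $s$ and $t$ would therefore be an update time. Hence $t-s\le2^m\le2h_j(t)$.

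(ii) Each of the $q+1$ possible values of $\nu(t)$ accounts for at most $1/\rho+1$ such times, and $(q+1)(1/\rho+1)\le N-1$. An update that is not a reset satisfies $\nu(t)\ge h_j^+(t)\ge\rho(t-t_0)$, where $t_0$ is the time of the last reset, or $t_0=0$ for the baseline. The counts follow.

(iii) Let $I$ be a reset interval ending at $t$. An update at a time $s$ strictly between its endpoints would give $h_j^+(s)\le\nu(s)\le|I|/2$. Then $h_j(t)\le|I|/2+\rho|I|\le|I|$, which contradicts the definition of a reset. Since every reset interval ends at an update, the intervals are disjoint. ∎

### B. A delayed comparator

Fix a slow path $\mathbf u$, and write $J=J(\mathbf u)$ and $V=V(\mathbf u)$. Suppose that tap $j$ changes at time $kW$. Delay this change to a time
$$t_0\in\{kW,\ kW+\Lambda,\ \dots,\ (k+1)W-\Lambda\}$$
that minimizes $|u_{kW+1,j}-w_{t_0+1,j}|$. Doing this for every change produces a path $\mathbf v$.

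The paths $\mathbf u$ and $\mathbf v$ differ in at most one tap per bin, and $|x_{t,j}|\le1$. Therefore
$$\|\mathbf u-\mathbf v\|^2\le WV,\qquad\|X(\mathbf u-\mathbf v)\|^2\le WV.\tag{11}$$
Put $E=\|\mathbf v-\mathbf w\|^2$. Each tap of $\mathbf w$ is constant on dyadic intervals of length $\Lambda$, so the choice of the delays gives
$$\sum_{\text{changes }(t_0,j)\text{ of }\mathbf v}W\,(v_{t_0+1,j}-w_{t_0+1,j})^2\le\|\mathbf u-\mathbf w\|^2\le2E+2WV.\tag{12}$$

The *breakpoints* of a coordinate are its update times, the endpoints of its flagged intervals, and its change times in $\mathbf v$.

**Lemma 2.** *Suppose that each coordinate of a path is constant on the intervals into which its breakpoints cut $(0,T]$, and that taps without breakpoints are zero. Then the path is $(\Lambda/N,N)$-admissible. In particular, this holds for $\mathbf v-\mathbf w$.*

*Proof.* Let $\bar I=(s_0,s_1]$ be dyadic. If a flagged interval has an endpoint strictly between $s_0$ and $s_1$, it is contained in $\bar I$.

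Suppose next that tap $j$ is updated at a time $s$ with $s_0<s<s_1$. Let $I$ be its most recent reset interval, ending at $t\le s$. Then
$$|I|+\rho(s-t)=h_j^+(s)\le|\bar I|/2,$$
so the left endpoint of $I$ is at least $s-|\bar I|/(2\rho)$.

In both cases the tap has a flagged interval inside $(s_1-|\bar I|/\rho,s_1]$. By the cap in step 2, there are at most $(q+1)|\bar I|/(\rho\Lambda)$ such flags. The changes of $\mathbf v$ occur at distinct multiples of $\Lambda$ and account for at most $|\bar I|/\Lambda$ further taps. The total is at most $N|\bar I|/\Lambda$.

Counting all flags and changes shows in the same way that at most $NT/\Lambda$ taps are nonzero. The baseline has at most $N$ pieces by Lemma 1(ii). ∎

### C. Gradient estimates

Let $\mathcal A$ be a family of pairs $(j,P)$ in which the intervals of each coordinate are disjoint. The paths equal to $|P|^{-1/2}$ on $P$ in coordinate $j$, and zero elsewhere, are orthonormal. Suppose that all their linear combinations are admissible. The upper bound in (9) then gives, by duality,
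$$\sum_{\mathcal A}\frac1{|P|}\Big(\sum_{t\in P}x_{t,j}e_t\Big)^2\le2\|\mathbf e\|^2.$$
Together with (10), this yields
$$\sum_{(j,P)\in\mathcal A}\frac{g_j(P)^2}{|P|}\le2\lambda^2|\mathcal A|+4\|\mathbf e\|^2.\tag{13}$$
If all the intervals lie in $I$, we may replace $\mathbf e$ by $\mathbf e_I$.

By Lemmas 1(iii) and 2, inequality (13) applies to the reset intervals. Each contributes more than $\gamma^2\ge4\lambda^2$, so $U\le8\|\mathbf e\|^2/\gamma^2$.

Cut the time axis of each coordinate at its updates and at its changes in $\mathbf v$. For each tap, discard the bins before its first update or change, where $v_{t,j}=w_{t,j}=0$. Call the remaining pairs $(j,P)$ *pieces*, and denote their family by $\mathcal P$. Let $\mathcal E$ be the family of intervals between consecutive updates of a coordinate. Lemma 1(ii), the bound on $U$ and the choice of $\gamma$ give
$$\lambda^2\max(|\mathcal P|,|\mathcal E|)\le\lambda^2(N+J+1)+8\alpha^2\|\mathbf e\|^2.\tag{14}$$

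We also need a bound for a single piece $P$ of a tap $j$:
$$g_j(P)^2\le C_0\big(\gamma^2|P|+\Lambda\ell\,\|\mathbf e_P\|^2\big).\tag{15}$$
To prove it, first let $I$ be a dyadic interval with $|I|\ge\Lambda$ that is not flagged for $j$. Either $g_j(I)^2\le\gamma^2|I|$, or there are $|I|/\Lambda$ selected taps whose gradient sums are at least as large in modulus. In the second case, (13) applies to those taps on $I$. In both cases,
$$g_j(I)^2\le\gamma^2|I|+4\Lambda\|\mathbf e_I\|^2.$$
When $|I|=\Lambda$, the same bound holds even if $I$ is flagged, by (10) and $|x_{t,j}|\le1$.

The endpoints of $P$ are multiples of $\Lambda$. Remove its last $\Lambda$ bins, and split the rest into dyadic intervals of length at least $\Lambda$, with at most two of each length. None is flagged for $j$, because a flag would cause an update strictly inside $P$. Summing the square roots of the preceding bounds and applying Cauchy–Schwarz proves (15).

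### D. The cost of one change

Fix a tap $j$ and a *segment* $S=(t_0,t_1]$, where $t_0$ is one of its change times in $\mathbf v$ and $t_1$ is the next one, or $T$. Let $P_i=(\tau_{i-1},\tau_i]$, $1\le i\le k$, be the pieces in $S$. Let $\Delta_i$ be the value of $v_{t,j}-w_{t,j}$ on $P_i$. Suppressing $j$, put
$$G_i=g_j(P_i),\qquad h_i=h_j(\tau_i),\qquad m_i=\tau_i-t_0+W.$$

If $k\ge2$, let $\widehat G$ be the accumulator used in the update at $\tau_1$. Then
$$\Delta_2=\Delta_1-\alpha\widehat G/h_1,\qquad\Delta_{i+1}=\Delta_i-\alpha G_i/h_i\quad(2\le i\le k),$$
where the case $i=k$ defines $\Delta_{k+1}$. Set
$$E_S=W\Delta_1^2+\sum_{i\le k}|P_i|\Delta_i^2,\qquad Q_S=\frac{\alpha\widehat G^2}{h_1}+\sum_{i=2}^k\frac{\alpha G_i^2}{h_i},\qquad D_S=\sum_{i\le\min(k,N)}\frac{|G_i|}{\sqrt{m_i}},$$
with $Q_S=0$ if $k=1$.

**Lemma 3.** *For every segment $S$,*
$$\sum_{i\le k}G_i\Delta_i\le2\big(\alpha E_S+Q_S+D_S^2/\alpha\big).$$

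*Proof.* The actual memory may be much longer than the time since the change, so we truncate it in the analysis. Put $\tilde h_i=\min(h_i,\rho m_i)$. Let $\theta_1=0$, and let $\theta_i=\tilde h_i/h_i$ for $i\ge2$. For $i\ge2$,
$$\theta_iG_i\Delta_i=\frac{\tilde h_i}{2\alpha}(\Delta_i^2-\Delta_{i+1}^2)+\frac{\theta_i\alpha G_i^2}{2h_i}.$$
We have $\tilde h_i\le\tilde h_{i-1}+\rho|P_i|$, and also
$$\tilde h_1\Delta_2^2\le2\rho m_1\Delta_1^2+2\alpha^2\widehat G^2/h_1.$$
Summation by parts therefore gives
$$\sum_i\theta_iG_i\Delta_i\le\alpha E_S+Q_S.\tag{16}$$

Let $r$ be the last index with $\theta_r<1$. If $r\ge2$, then $h_r>\rho m_r$. Since $h_{i+1}=h_j^+(\tau_i)+\rho|P_{i+1}|$, backward induction shows that
$$h_i\ge h_j^+(\tau_i)>\rho m_i\qquad(i<r).$$
Each such $\tau_i$ is an update time, so $\nu(\tau_i)>\rho(\tau_i-t_0)$. Lemma 1(ii) now gives $r\le N$.

For $i\le r$, use the identity
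$$m_i\Delta_i=W\Delta_1+\sum_{s\le i}|P_s|\Delta_s+\sum_{s<i}m_s(\Delta_{s+1}-\Delta_s).$$
The first two terms together have modulus at most $\sqrt{m_iE_S}$. In the last sum, $h_s>\alpha^2m_s$. Its term with $s=1$ thus has modulus at most $\sqrt{m_1Q_S/\alpha}$, and each later term has modulus at most $|G_s|/\alpha$. Consequently,
$$\sqrt{m_i}\,|\Delta_i|\le\sqrt{E_S}+\sqrt{Q_S/\alpha}+D_S/\alpha.$$
It follows that
$$\sum_i(1-\theta_i)G_i\Delta_i\le D_S\big(\sqrt{E_S}+\sqrt{Q_S/\alpha}+D_S/\alpha\big)\le\alpha E_S+Q_S+2D_S^2/\alpha.$$
Adding (16) proves the lemma. ∎

Two kinds of pieces lie outside the segments. The first kind belongs to a tap after its first update and before its first change in $\mathbf v$. That first update has $h_j=\infty$, so these pieces start with $\Delta_1=0$. The second kind belongs to the baseline, which starts with $\Delta_1=\mu$ and memory $1$.

For both kinds, the summation by parts above applies from $i=1$ with $\theta_i=1$. It bounds $\sum_iG_i\Delta_i$ by
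$$\frac\alpha2\sum_i|P_i|\Delta_i^2+\frac\alpha2\sum_i\frac{G_i^2}{h_i},\tag{17}$$
with an additional $\mu^2/(2\alpha)$ for the baseline.

### E. Summation

Put $\mathbf y=X(\mathbf v-\mathbf w)$. The sum of $G_i\Delta_i$ over all pieces equals $\langle\boldsymbol\xi+\mathbf e,\mathbf y\rangle$. We bound the terms from Lemma 3 and (17) in turn.

*Error terms.* By (12), the terms $E_S$ and the sums $\sum_i|P_i|\Delta_i^2$ in (17) total at most $3E+2WV$.

*Squared gradients.* Each squared gradient with a finite denominator belongs to an interval in $\mathcal P$ or $\mathcal E$, and no member of either family is used twice. By Lemma 1(i), the denominator is at least half the interval's length. Lemma 2 allows us to apply (13) to each family. With (14), the terms $Q_S$ and their counterparts in (17) total at most
$$C_0\alpha\|\mathbf e\|^2+C\ell^2(J+1).$$

*Change terms.* By Cauchy–Schwarz and (15),
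$$D_S^2\le N\sum_i\frac{G_i^2}{m_i}\le C_0N\Big(\gamma^2\ell+\Lambda\ell\sum_{t\in S}\frac{e_t^2}{t-t_0+W}\Big).$$
The path $\mathbf v$ has at most one change in each block of $W$ times. Hence, for fixed $t$, the sum of $1/(t-t_0+W)$ over all changes with $t_0<t$ is at most $C_0\ell/W$. By (2),
$$\frac1\alpha\sum_SD_S^2\le C\ell^4J+C_0\alpha\|\mathbf e\|^2.$$

*Noise.* By (10), Cauchy–Schwarz over the pieces, and (14),
$$|\langle\boldsymbol\xi,\mathbf y\rangle|\le\lambda\sqrt{|\mathcal P|E}\le\alpha E+2\alpha\|\mathbf e\|^2+C\ell^2(J+1).$$

Combining the four estimates gives
$$\langle\mathbf e,\mathbf y\rangle\le C_0\alpha\big(E+\|\mathbf e\|^2\big)+C\big(\ell^4(J+1)+WV+\mu^2\big).\tag{18}$$

Let $r_t=p_t-f(\mathbf x_t'\mathbf v_t)$. By assumption 3, $e_t=r_t+c_ty_t$ with $c_t\in[\kappa,1]$. By Lemma 2 and (9), $\sigma^2E/2\le\|\mathbf y\|^2\le2E$. Therefore
$$\langle\mathbf e,\mathbf y\rangle\ge\frac{\kappa\sigma^2}4E-\frac{\|\mathbf r\|^2}{2\kappa},\qquad\|\mathbf e\|^2\le2\|\mathbf r\|^2+4E.$$
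Since $\alpha=c_0\kappa\sigma^2$, a sufficiently small absolute constant $c_0$ lets us absorb all multiples of $E$ on the right of (18). We obtain
$$E+\|\mathbf e\|^2\le C\big(\|\mathbf r\|^2+\ell^4(J+1)+WV+\mu^2\big).$$
Finally, (11) replaces $\mathbf v$ by $\mathbf u$ at a cost of $CWV$, and $W\le C\ell^{10}$. Every constant used is bounded by a polynomial in $1/\kappa$ and $1/\sigma$. ∎

## Appendix C: Proof of Theorem 3

The loss never exceeds $4R^2T$, so we may assume that $T\ge W$. Fix a path $\mathbf u$ as in the theorem, and put $J=J(\mathbf u)$.

We construct a slow path $\bar{\mathbf u}$ with the same baseline. Initially its taps are zero, and its *target* is this initial value. At each time $kW<T$, perform two steps:

1. If the current value equals the target, replace the target by $\mathbf u_{kW+1}$.
2. If the current value differs from the target, copy one differing tap from the target.

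Each copy can be charged to a distinct change of $\mathbf u$ between two successive targets, so $J(\bar{\mathbf u})\le J$. Each $\bar{\mathbf u}_t$ takes its coordinates from two targets. Hence $\|\bar{\mathbf u}_t\|^2\le8R^2$ and $V(\bar{\mathbf u})\le16R^2J$.

The two paths agree on a block $(kW,(k+1)W]$ unless a copy occurs at its start or $\mathbf u$ changes inside it. There are at most $2J$ such blocks, so $\|\bar{\mathbf u}-\mathbf u\|^2\le CR^2WJ$.

Since $\boldsymbol\omega$ and $\bar{\mathbf u}$ are deterministic and $\Sigma_t\preceq I$,
$$\mathbb E\sum_t\big(f(\mathbf x_t'\boldsymbol\omega_t)-f(\mathbf x_t'\bar{\mathbf u}_t)\big)^2\le\|\boldsymbol\omega-\bar{\mathbf u}\|^2.$$
Apply Theorem 2 to $\bar{\mathbf u}$ and use the triangle inequality. Projection cannot increase the distance to $\boldsymbol\omega_t$. The two exceptional events contribute at most $4R^2T(\varpi+1/(MT))$. This proves (3). ∎

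## Appendix D: Proof of Theorem 4

Because $\psi'\le1/4$, the Kullback–Leibler divergence between Bernoulli laws with means $\psi(a)$ and $\psi(a')$ is at most $(a-a')^2/8$.

**Part (a).** Take $k=\lfloor J/2\rfloor$ consecutive blocks of length $n=\lfloor T/k\rfloor\ge\log M$. On each block, independently choose one tap uniformly at random and give it the value $a$, where $a^2=\log(M-1)/n\le1$. Set everything else to zero. The path has at most $J$ changes.

Condition on the stimulus. The observations outside a block carry no information about its tap. Comparison with the zero field bounds the mutual information within the block by $na^2/8$. By Fano's inequality, every rule misidentifies the tap with probability at least $5/8$.

Two candidates are at squared distance $2na^2$ on the block. Every estimator therefore has expected squared error at least $5na^2/16$ there. Summing over the blocks proves the claim.

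**Part (b).** Let $L$ be a large power of two, $T=L^2$ and $M=L+2$. Tap 1 alternates between $+1$ and $-1$ on blocks of length $n=c_1L$, where $c_1$ is a small negative power of two chosen below. The other $L$ taps equal $L^{-1/2}$. Let $y_s$ be their contribution to $\mathbf x_s'\boldsymbol\omega_s$. This path has $L+T/n=O(\sqrt T)$ changes.

Fix $t\ge L$ with $\omega_{t,1}=1$, and let $\epsilon=c_2/\sqrt{\log T}\le1/2$. We show that, on an event of probability at least $1/2$, no maximizer allowed in the theorem lies within $\epsilon$ of $\boldsymbol\omega_t$.

Suppose that $\check{\boldsymbol\omega}_t$ does. Comparing its objective value with that of zero gives $\gamma_t\|\check{\boldsymbol\omega}_t\|_1\le N_t\log2$. Closeness on the static taps gives $\|\check{\boldsymbol\omega}_t\|_1\ge\sqrt L/2$. Since $\gamma_t\ge\sqrt{N_t}$, it follows that $N_t\ge L/4$.

The first tap of $\check{\boldsymbol\omega}_t$ is positive, so its optimality condition is
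$$\sum_{s\le t}\beta_t^{t-s}\phi_s=\gamma_t>0,\qquad\phi_s:=x_{s,1}\big(n_s-\psi(\mathbf x_s'\check{\boldsymbol\omega}_t)\big).\tag{19}$$
Write
$$\phi_s=x_{s,1}\xi_s-\mathbf 1\{\omega_{s,1}=-1\}\big[\psi(y_s+1)-\psi(y_s-1)\big]+x_{s,1}\big[\psi(\mathbf x_s'\boldsymbol\omega_t)-\psi(\mathbf x_s'\check{\boldsymbol\omega}_t)\big].$$
We bound the sums of these terms over $(t-k,t]$, simultaneously for all $2n\le k\le t$.

- *Middle term.* At least $k/3$ of these bins have $\omega_{s,1}=-1$. The sequence $y_s$ is stationary, with $\mathbb P(|y_s|>10)\le1/100$. By the maximal ergodic inequality, with probability at least $0.9$, for every $k$ at most $k/10$ of the bins have $|y_s|>10$. The middle terms then sum to at most $-3c_3k$, for an absolute constant $c_3\in(0,1)$.

- *First term.* By Azuma's inequality, with probability at least $0.9$ all the noise sums are at most $C\sqrt{k\log T}$. This is at most $c_3k$ for large $T$.

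- *Last term.* The tap covariates on these bins form a Toeplitz matrix. It embeds in a circulant matrix of order $k+L$, whose eigenvalues are sums of independent signs with unimodular coefficients. Hoeffding's inequality and a union bound show that, with probability at least $0.9$, all these matrices have norm at most $C\sqrt{(k+L)\log T}$. The constant column adds at most $\sqrt k$. The last terms thus sum to at most $C\epsilon\sqrt{k(k+L)\log T}$. This is at most $c_3k$ if $c_2$ is small in terms of $c_1$.

On the intersection of these events, $\Phi_k:=\sum_{t-k<s\le t}\phi_s$ is at most $-c_3k$ for $k\ge2n$. Since $|\phi_s|\le1$, we have $\Phi_k\le4n-c_3k$ for every $k\le t$.

Summation by parts writes the left side of (19) as a convex combination of the $\Phi_k$ in which the mean of $k$ is $N_t$. That side is therefore at most $4c_1L-c_3L/4$. Choosing $c_1<c_3/16$ contradicts (19).

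There are at least $T/4$ eligible times $t$, and each contributes at least $\epsilon^2/2$ to the expected error.

**Part (c).** Let $n$ be a large power of two, and put $J=n^3$ and $T=n^4$. Take $\theta_j$ proportional to $\min(j,J+1-j)$ for $1\le j\le J$, normalized so that
$$\|\boldsymbol\theta\|^2=a^2:=1/(8\log T).$$
Let $y_t=\boldsymbol\theta'\tilde{\mathbf x}_t$. Shifting $\boldsymbol\theta$ by one lag moves it by at most $Ca/J$ in norm. Hence $\mathbb E(y_t-y_s)^2\le Ca^2n^2/J^2$ whenever $|t-s|\le n$. Also $|y_t|\le\sqrt J$, and Hoeffding's inequality gives $\mathbb P(|y_t|>1)\le2T^{-4}$.

The first path is $(0,\boldsymbol\theta)$. The second is $(\mu_t,\mathbf 0)$, where $\mu_t$ is the value of $y$ in the first bin of the current block of length $n$, clipped to $[-1,1]$. Both have the stated properties.

The divergence between the two laws of the data is at most
$$\frac18\sum_t\mathbb E(y_t-\mu_t)^2\le C\,\frac{a^2Tn^2}{J^2}+CJT^{-3}=O(a^2),$$
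which tends to zero. The tap parts of the two paths are at squared distance $Ta^2$. By Pinsker's inequality and the two-point testing bound, every estimator has expected error at least $cTa^2$ on one of them. Since $T=J^{4/3}$, this proves the claim. ∎
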